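# Robust PCA without Low Rank – Blind Removal of Sparse Outliers from Temporally Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust PCA splits measurements $M_t=L_t+S_t\in\mathbb R^n$ into sparse outliers $S_t$ and clean vectors $L_t$ that lie in a low-dimensional subspace. Zhan, Vaswani and Qiu studied how much correlation of $L_t$ over time a recursive method can tolerate. We show that correlation over time can replace the subspace altogether. Let $L_t$ be the output of an unknown linear time-invariant system with $q$ unobserved white inputs, so that the clean data matrix may have full rank. We give a polynomial time algorithm that needs neither the model nor clean training data. It removes adversarial outliers of any size from a constant fraction of every row, whenever a denseness coefficient of the system is at most $0.3$. A slower algorithm succeeds for every value below $1$. At the value $1$, stable recovery is impossible for Gaussian inputs even if the system is known. For a random system with $p$ taps and $(q+\log p)\log p\lesssim n$, a constant fraction of all entries can be corrected from $\tilde O(p^2q^2)$ frames. For slowly moving outliers, the number of frames can be made nearly linear in the memory of the system.

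## I. Introduction

Principal components analysis (PCA) describes a data set by a few directions, and robust PCA does this when some entries are grossly wrong. In the formulation of [1], [2], one observes a low-rank matrix plus a sparse matrix and must recover both. If the low-rank part has rank $r$ and incoherence $\mu$, polynomial time algorithms correct an arbitrary fraction of order $1/(\mu r)$ of each row and column [3], [4].

The standard example is video, where $L_t$ is the background and $S_t$ is the foreground. The ReProCS algorithm [5] treats this as the recovery of a sparse sequence in large but structured noise. Backgrounds are correlated over time, so Zhan, Vaswani and Qiu [6] extended its analysis to $L_t=Pa_t$ with $a_t=ba_{t-1}+\nu_t$ and $b\le0.4$. Their result assumes a property of the algorithm's own estimates. This assumption was later removed [7]. For independent frames, Narayanamurthy and Vaswani [8] obtained nearly optimal delay, with an outlier fraction of order $1/(\mu r)$ per frame and, after initialization, a constant fraction per row.

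In these works the structure comes from low rank, and correlation is a difficulty for the proof. However, once the scalar $b$ is replaced by a general $n\times n$ matrix acting on $L_t$, a single input can excite all $n$ directions. Then $r=n$ and the guarantees say nothing. The data are still highly redundant, because their spectral density has rank one. This is the setting of dynamic PCA [9] and of dynamic factor models [10]. We ask which correlated processes can be separated from sparse outliers when the correlation is unknown.

*Contribution:* We extend the denseness coefficient of [5], [6] from subspaces to linear systems and show that it answers this question for Gaussian linear processes. Stable blind separation, with a constant outlier fraction per row, is possible exactly when the coefficient is below one. It takes polynomial time when the coefficient is at most $0.3$, which is the value assumed in [6]. The finite sample bound involves neither the rank of the data nor a condition number. Random systems with long memory satisfy the condition with a constant fraction of all entries corrupted. To our knowledge, no earlier polynomial time guarantee corrects such a fraction of adversarial errors in the full-rank output of an unknown system with unobserved inputs and long memory.

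Robust dynamic principal components and outlier detection for dynamic factor models are studied in [11], [12]. Secure state estimation [13] and robust Kalman filtering [14] assume known dynamics. Recent work on corrupted trajectories [15], [16] aims at estimating the system matrices. Robust Hankel methods [17], [18] treat sums of a few exponentials, and the outlier fraction they tolerate falls with the Hankel rank.

Several of our ideas have earlier sources. Fitting a linear smoother to the data, and analyzing it through an unknown reproducing filter that commutes with it, is the approach of Juditsky and Nemirovski to Gaussian denoising; see [19], [20]. Writing windows of a trajectory as combinations of other windows is from [21]. Our convex constraint is a form of the fourth moment certificate of [22], and alternation with thresholding follows [4]. The decomposition into levels in Section IX is in the spirit of [23].

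## II. Notation and Background

### A. Notation

We write $[a,b]$ for an interval of integers, $'$ for the transpose and $^*$ for the adjoint. The norm $\|\cdot\|$ is the Euclidean norm of a vector or sequence and the operator norm of a matrix. For a sequence $x=(x_t)$ in $\mathbb R^n$, we call $x_t$ a *frame*, a coordinate $i$ a *row*, and a pair $(i,t)$ a *cell*. We put $\|x\|_I^2=\sum_{t\in I}\|x_t\|^2$. The sequence $x_\Omega$ equals $x$ on the set of cells $\Omega$ and is zero elsewhere.

A *filter* $K=(K_k)$ is a sequence of real matrices, acting by $(Kx)_t=\sum_kK_kx_{t-k}$. It has *lags in* $[a,b]$ if $K_k=0$ for all other $k$. Its frequency response is $K(\omega)=\sum_kK_ke^{-\mathrm ik\omega}$, and its operator norm is $\|K\|=\operatorname{ess\,sup}_\omega\|K(\omega)\|$.

Throughout, $\eta\in(0,1/2]$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the sub-Gaussian bound $\psi$ below.

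### B. Two deterministic facts

Let $\mathcal F$ be a finite family of sets of cells. Define $\operatorname{Proj}(x)=x_\Omega$, where $\Omega\in\mathcal F$ maximizes $\|x_\Omega\|$. The following bound is known for ordinary hard thresholding [24].

**Lemma II.1.** If $S$ is supported on a member of $\mathcal F$, then for every $x$ there is a union $\Omega$ of two members of $\mathcal F$ with
$$\|\operatorname{Proj}(S+x)-S\|\le1.62\,\|x_\Omega\|.$$

The proof is in the Appendix.

**Fact II.2.** The maximum norm of a matrix valued trigonometric polynomial of degree at most $m$ is at most twice its maximum over $8m$ equally spaced frequencies.

This follows from Bernstein's inequality for the derivative, since $1-\pi/8\ge1/2$.

### C. High probability tail bounds

**Theorem II.3** (Hanson–Wright [25]). Let $z$ have independent zero mean entries of sub-Gaussian norm at most $\psi$. For every matrix $A$ and every $u>0$, with probability at least $1-2e^{-u}$,
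$$|z'Az-\mathbf Ez'Az|\le C(\|A\|_F\sqrt u+\|A\|u).$$
In particular, $\operatorname{Var}(z'Az)\le C\|A\|_F^2$.

**Theorem II.4** (matrix Chernoff [26]). Let $\Sigma_b$ be independent positive semidefinite matrices of dimension $D$ with $\|\Sigma_b\|\le R$. If $x\ge e^2\|\sum_b\mathbf E\Sigma_b\|$, then $\mathbf P(\|\sum_b\Sigma_b\|\ge x)\le De^{-x/R}$.

**Theorem II.5** (Gaussian concentration [27]). Let $F\ge0$ be an $a$-Lipschitz function of a standard Gaussian vector. With probability at least $1-2e^{-u^2/2}$,
$$|F-(\mathbf EF^2)^{1/2}|\le a(1+u).$$

This combines concentration about the mean with $\operatorname{Var}F\le a^2$.

## III. Problem Definition

We observe $M_t=L_t+S_t$ for $t\in[1,T]$. The goal is to estimate $L$, and hence $S$.

### A. Signal Model

**Signal Model III.1.** The inputs $\nu_t\in\mathbb R^q$, $t\in\mathbb Z$, have mutually independent entries with mean zero, variance one and sub-Gaussian norm at most $\psi$. The clean sequence is
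$$L=H\nu+N,$$
where $H$ is an $n\times q$ filter with $\sum_k\|H_k\|_F^2<\infty$ and $N$ is an arbitrary modeling error. None of $H,\nu,N$ is known.

**Definition III.2.** Fix an integer $\tau\ge1$, and call the intervals $[j\tau+1,(j+1)\tau]$ *blocks*. A set of cells is *$s$-sparse* if it has at most $s$ cells in each block. It is *$\alpha$-light* if it has at most $\alpha T$ cells in each row. We call $S$ *admissible* if its support is $s$-sparse and $\alpha$-light.

For $\tau=1$ this is the usual condition on columns and rows. Larger $\tau$ allows whole frames to be destroyed. The positions and values of the outliers may depend on $L$ in any way.

### B. Measuring denseness of a filter

**Definition III.3.** The *denseness coefficient* of an $n\times n$ filter $K$ is
$$\kappa_s(K)=\sup\{\|(Kx)_\Omega\|:\ \|x\|\le1,\ \Omega\text{ is }s\text{-sparse}\}.$$

Let $\Pi(\omega)$ be the orthogonal projector onto the range of $H(\omega)$. A square summable sequence $y$ is orthogonal to $Hg$ for every finitely supported $g$ exactly when $H(\omega)^*\hat y(\omega)=0$ almost everywhere. So the filter $\Pi$ projects onto the closure of these outputs $Hg$. The number $\kappa_s(\Pi)$ measures how much of an output of the system can be concentrated on a sparse set.

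If $\tau=1$ and $\Pi(\omega)=PP'$ for a fixed matrix $P$ with orthonormal columns, then $\kappa_s(\Pi)$ is the coefficient $\kappa_s(P)$ of [6]. In general $\Pi$ has infinitely many lags, but it can be shortened without losing denseness.

**Lemma III.4.** Let $K^{(m)}_k=(1-|k|/(m+1))_+\Pi_k$. Then $0\preceq K^{(m)}\preceq I$ and $\kappa_s(K^{(m)})\le\kappa_s(\Pi)$. Moreover, $\mathbf E\|(H\nu-K^{(m)}H\nu)_t\|^2$ does not depend on $t$ and tends to $0$ as $m\to\infty$.

The proof is in the Appendix.

## IV. The Algorithm and its Performance Guarantee

### A. Rebuilding windows from other windows

The parameters are $s,\tau,\alpha$, a memory $m\ge1$, a look-ahead $\ell\in[0,m]$, and a number of rounds $J$. Put $w=200m$ and $\theta=10^{-3}$. Round $k$ produces estimates on
$$I_k=[1+km,\ T-k\ell].$$
We work with windows of $w$ frames. Those contained in $I_J$, and those that meet $I_0$, are indexed by their starting times:
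$$U=\{u:[u,u+w-1]\subseteq I_J\},\qquad V=[2-w,T].$$

An *array* is a family $A_{v,j}\in\mathbb R^n$ indexed by $v\in V$ and $j\in[0,w-1]$ with $v+j\in I_0$. For a sequence $x$ and a matrix $Q\in\mathbb R^{U\times V}$, define the arrays
$$(\mathcal Wx)_{v,j}=x_{v+j},\qquad Q[x]_{v,j}=\sum_{u\in U}Q_{uv}\,x_{u+j}.$$
Thus $Q$ rebuilds each window as a combination of the windows in $U$. For $I\subseteq I_0$, put
$$\|A\|_I^2=\frac1w\sum_{v+j\in I}\|A_{v,j}\|^2,\qquad(\operatorname{Av}A)_t=\frac1{w-2m}\sum_{j=m}^{w-m-1}A_{t-j,j}.$$
With $\gamma=\sqrt{w/(w-2m)}$, we have
$$\|\mathcal Wx\|_I=\|x\|_I,\qquad\operatorname{Av}\mathcal Wx=x,\qquad\|\operatorname{Av}A\|_I\le\gamma\|A\|_I.\tag{1}$$

Write $Q_u\in\mathbb R^V$ for row $u$ of $Q$, viewed as a column vector. Let $\mathcal Q$ be the set of $Q$ with $\|Q\|\le4$ for which there are symmetric $V\times V$ matrices $\bar B$ and $B_u$, $u\in U$, satisfying
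$$B_u\succeq Q_uQ_u',\qquad0\preceq\bar B\preceq\frac{\theta^2}{4\alpha T}I,\qquad\Big\|\sum_uc_u(B_u-\bar B)\Big\|_F\le\frac{\theta^2\|c\|}{\sqrt{8\alpha T}}\quad\text{for all }c\in\mathbb R^U.\tag{2}$$
These constraints prevent $Q$ from rebuilding outliers.

**Algorithm 1.** Let $\operatorname{Proj}_k$ be the projection of Section II-B for the $s$-sparse, $\alpha$-light subsets of $[1,n]\times I_k$. Set $\hat S^0=\operatorname{Proj}_0(M)$. For $k=1,\dots,J$:

1. Set $X=M-\hat S^{k-1}$ on $I_{k-1}$.
2. Find $\hat Q\in\mathcal Q$ minimizing $\|\mathcal WX-Q[X]\|_{I_{k-1}}$, and set $Y=\operatorname{Av}\hat Q[X]$.
3. Set $\hat S^k=\operatorname{Proj}_k(M-Y)$.

Output $\hat L=M-\hat S^J$ on $I_J$.

The algorithm runs in polynomial time. The last condition in (2) bounds the operator norm of one $|V|^2\times|U|$ matrix, so step 2 is a bounded, strictly feasible semidefinite program. Step 3 selects a maximum weight subgraph with degree bounds in a bipartite multigraph. Its vertices are the rows and blocks, and its edges are the cells. This is a minimum cost flow problem.

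### B. Main Results

For an $n\times q$ filter $G$ with lags in $[-m,m]$ and an $n\times n$ filter $K$ with lags in $[-\ell,m]$, define
$$e_G=\|L-G\nu\|_{I_0},\qquad e_K=\|L-KL\|_{I_1}.$$
Neither filter is given to the algorithm.

**Theorem IV.1.** There is $\alpha_0>0$, depending only on $\psi$, such that the following holds. Let $\alpha\le\alpha_0$ and
$$T\ge C\big(m^2q^2\log^3(T/\eta)+mJ\big).\tag{3}$$
With probability at least $1-\eta$ over $\nu$, Algorithm 1 satisfies
$$\|\hat L-L\|_{I_J}\le2(0.98)^J\|L\|_{I_0}+125\,e_G+450\,e_K$$
simultaneously for every sequence $L$, every admissible $S$, every $G$, and every $K$ with $\kappa_{2s}(K)\le0.3$.

Next, fix $H,\tau,s$ and let $T\to\infty$. Call an estimator *stable for $H$ at level $\alpha$* if there are $C_0<\infty$ and $\epsilon_T\to0$ such that, with probability tending to one,
$$\|\hat L-L\|_{[T/4,3T/4]}\le C_0\|N\|_{I_0}+\epsilon_T\sqrt T$$
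for all $N$ and all admissible $S$.

**Theorem IV.2** (characterization). Under Signal Model III.1:

1. Algorithm 1 with $m=\ell=J=\lfloor T^{1/3}\rfloor$ is stable at level $\alpha_0$ for every $H$ with $\kappa_{2s}(\Pi)\le0.3$.
2. For each $\kappa<1$ there are $\alpha=\alpha(\kappa,\psi)>0$ and a single estimator that is stable at level $\alpha$ for every $H$ with $\kappa_{2s}(\Pi)\le\kappa$.
3. If $\kappa_{2s}(\Pi)=1$ and $\nu$ is Gaussian, no estimator is stable for $H$ at any level $\alpha>0$, even if it knows $H$.

**Theorem IV.3** (random systems). Let $H$ have lags in $[0,p-1]$, with independent standard Gaussian entries. Suppose that
$$n\ge C\big(q+\log(2p/\eta)\big)\log(2p),\qquad\tau\le p,\qquad s\le cn\tau,\qquad\alpha\le\alpha_0.$$
For $\epsilon\in(0,1/2]$, take $J=\lceil C\log(1/\epsilon)\rceil$ and $m=\ell=Jp$, and assume (3). With probability at least $1-3\eta$, for all $N$ and all admissible $S$, Algorithm 1 satisfies
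$$\|\hat L-L\|_{I_J}\le\epsilon\sqrt{npqT}+C\|N\|_{I_0}.$$

The entries of $H\nu$ have mean square $pq$, so $\epsilon$ is a relative error.

Our last result needs fewer frames when the outliers move slowly. Take blocks of length $m$. Call a set of cells *slow* if it meets at most $s$ rows in each block and at most $\alpha T/m$ blocks in each row. Let $\mathcal K$ be the set of filters with lags in $[-\ell,m]$ such that, at $8m$ equally spaced frequencies, $\|K(\omega)\|\le2$ and every column of $K(\omega)$ has squared norm at most $1/(2400s)$.

**Algorithm 2.** Run Algorithm 1 with $\operatorname{Proj}_k$ defined by the slow sets. In step 2, find $\hat K\in\mathcal K$ minimizing $\|X-KX\|_{I_k}$ and set $Y=\hat KX$.

The two steps are again a semidefinite program and a flow problem.

**Theorem IV.4** (slowly moving outliers). Let $\nu$ be Gaussian, let $\alpha\le c$, and suppose that
$$T\ge Cm\Big(\big(q+\log(2m/\eta)\big)\log(2m)+J\Big).$$
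With probability at least $1-\eta$, Algorithm 2 satisfies
$$\|\hat L-L\|_{I_J}\le2(0.52)^J\|L\|_{I_0}+19\,e_G+e_K$$
for every $L$, every $S$ with slow support, every $G$, and every $K\in\mathcal K$.

### C. Discussion

In Theorem IV.3, the covariance of a clean frame has full rank once $pq\ge n$. It is nearly a multiple of the identity when $pq\gg n$. There is then no principal subspace to estimate, yet a constant fraction of the entries is corrected. Stacking $w$ frames into a block Hankel matrix gives generic rank $q(w+p-1)$ once the matrix is rank deficient. Bounds of the type in [3], [4] then allow a fraction of order at most $1/(pq)$.

Theorem IV.2 assumes no mixing rate and no smoothness of the spectrum. For $n=1$, $\Pi$ is the indicator of the spectral support. The theorem is then a version of Logan's phenomenon [28] in which the frequency band is unknown.

For a stable finite-dimensional system, $H(\omega)$ and $\Pi(\omega)$ are bounded rational functions of $e^{\mathrm i\omega}$, so their coefficients decay geometrically. If $\kappa_{2s}(\Pi)<0.3$, their truncations can serve as $G$ and $K$. Relative error $\epsilon$ then needs only $m=O_H(\log(1/\epsilon))$.

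The stationary model of [6], with independent input entries, has $H_k=b^kP\Lambda^{1/2}$ for $k\ge0$. Theorem IV.1 applies to it with $K=PP'$ and $\ell=0$, for every $|b|<1$. It needs no initial subspace estimate and no lower bound on the outliers. For tracking, one can run either algorithm on the latest $T$ frames, which gives delay $J\ell$. After an arbitrary change of $H$, the guarantee returns once the window has passed the change.

If the diagonal entries of $\Pi(\omega)$ are at most $\mu q/n$, then $K^{(m)}\in\mathcal K$ for $\ell=m$ and $s\le n/(2400\mu q)$. Theorem IV.4 thus gives the familiar tolerance per frame with the rank $r$ replaced by the number of inputs $q$. Some restriction on the motion is necessary for this. The pure delays $(L_t)_i=\nu_{t-i}$ have $\mu=1$, but their impulse response has only one nonzero cell per frame.

The order $mq$ in Theorem IV.4 is needed for the decomposition to be unique. Suppose $T\le mq$. The vectors $(\nu_t,\dots,\nu_{t-m+1})$, $t\in[1,T]$, are then almost surely linearly independent. To see this, note that they are distinct unit vectors when $\nu_{1+am}=\mathbf e_{a+1}$ for $a\in[0,q-1]$ and all other inputs vanish. So some $1\times q$ filter $h$ with lags in $[0,m-1]$ makes $h\nu$ a single spike on $[1,T]$. Take $P$ with zero first row and with $PP'$ in the interior of $\mathcal K$. For small $\epsilon$, the sequence $P\nu+\epsilon\mathbf e_1h\nu$ is reproduced by $PP'+\epsilon\mathbf e_1hP'\in\mathcal K$. It is therefore both a clean sequence and a clean sequence plus one outlier.

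The results are theoretical. Our constant $\alpha_0$ is very small and the semidefinite programs are large. We do not determine how far the value $0.3$ can be raised in polynomial time, or whether the square in (3) is necessary.

### D. Proof Outline

Let $E=X-L$ be the current error, which is sparse. Every $Q\in\mathcal Q$ nearly annihilates $E$ (Lemma V.1), and some $Q\in\mathcal Q$ rebuilds $L$ (Lemma V.3). So the minimizer rebuilds $L$ up to an error of size about $2\|E\|$. This new error is a combination of time shifts of $L$. It is therefore reproduced by $K$, and so it is dense (Lemma V.2). Thresholding sees only a sparse part of it, and the total error contracts by about $2\cdot0.3\cdot1.62<1$.

Denseness of the estimation error, which had to be assumed in [6], holds here because of the form of the estimator.

## V. Main Lemmas and Proof of Theorem IV.1

The three lemmas hold for any $w\ge3m$ and $\theta\in(0,1/2]$. They are proved in Section VI.

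**Lemma V.1.** If $Q\in\mathcal Q$, then $\|Q[x]\|_{I_0}\le4\|x\|_{I_J}$. If also the support of $x$ is $2\alpha$-light, then $\|Q[x]\|_{I_0}\le\theta\|x\|_{I_J}$.

**Lemma V.2.** Let $\|Q\|\le4$ and $D=Q[L]-\mathcal WL$. For $k\in[1,J]$ and every $2s$-sparse $\Omega\subseteq[1,n]\times I_k$,
$$\|(\operatorname{Av}D)_\Omega\|\le\gamma\,\kappa_{2s}(K)\,\|D\|_{I_{k-1}}+5e_K.$$

**Lemma V.3.** Let $d=(w+2m)q$. Suppose $\alpha\le c\theta^4$ and $T\ge C(d^2\log^3(T/\eta)+mJ)$. With probability at least $1-\eta$, there is $Q^\circ\in\mathcal Q$ such that, for all $L$ and $G$,
$$\|\mathcal WL-Q^\circ[L]\|_{I_0}\le5e_G.$$

*Proof of Theorem IV.1.* Work on the event of Lemma V.3. Put $\delta_k=\|S-\hat S^k\|_{I_k}$. Lemma II.1 gives $\delta_0\le2\|L\|_{I_0}$.

In round $k$ we have $X=L+E$ on $I_{k-1}$, where $E=S-\hat S^{k-1}$ has $2\alpha$-light support. Comparing $\hat Q$ with $Q^\circ$ and using Lemma V.1,
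$$\|\mathcal WX-\hat Q[X]\|_{I_{k-1}}\le5e_G+(1+\theta)\delta_{k-1}.\tag{4}$$
Let $D=\hat Q[L]-\mathcal WL$. Since $D=(\hat Q[X]-\mathcal WX)+\mathcal WE-\hat Q[E]$,
$$\|D\|_{I_{k-1}}\le5e_G+2(1+\theta)\delta_{k-1}.$$

By (1), $Y-L=\operatorname{Av}D+\operatorname{Av}\hat Q[E]$. Apply Lemma II.1 to $M-Y=S+(L-Y)$. The resulting set $\Omega$ is $2s$-sparse, so Lemmas V.1 and V.2 give
$$\delta_k\le1.62\Big(0.3\gamma\big(5e_G+2(1+\theta)\delta_{k-1}\big)+5e_K+\gamma\theta\delta_{k-1}\Big).$$
Since $\gamma<1.0051$ and $\theta=10^{-3}$, this yields
$$\delta_k\le0.98\,\delta_{k-1}+2.5\,e_G+9\,e_K.$$
Iterating proves the theorem, because $\|\hat L-L\|_{I_J}=\delta_J$. ∎

If step 2 is solved only to within $\xi$ of its optimal value, then $\xi$ is added to the right side of (4). The final bound grows by at most $25\xi$.

## VI. Proofs of Lemmas V.1–V.3

### A. Proof of Lemma V.1

Let $A\subseteq U$ with $|A|\le2\alpha T$. By (2),
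$$\sum_{u\in A}Q_uQ_u'\preceq|A|\bar B+\sum_{u\in A}(B_u-\bar B)\preceq\theta^2I.$$
Hence $\|Q'c\|\le\theta\|c\|$ whenever $c$ has at most $2\alpha T$ nonzero entries. For general $c$ we have $\|Q'c\|\le4\|c\|$. For each row $i$ and offset $j$, apply these bounds to $c=((x_{u+j})_i)_{u\in U}$. All the times $u+j$ lie in $I_J$. Sum the squares over $i$ and $j$, and divide by $w$. ∎

### B. Proof of Lemma V.2

Let $R=L-KL$ on $I_1$. For $v\in V$, define a sequence $x^v$ by $x^v_t=D_{v,t-v}$ for $t\in[v,v+w-1]\cap I_{k-1}$, and $x^v_t=0$ otherwise. Then $\sum_v\|x^v\|^2=w\|D\|_{I_{k-1}}^2$.

Take $t\in I_k$ and $j\in[m,w-m-1]$, and put $v=t-j$. The interval $[t-m,t+\ell]$ lies in $[v,v+w-1]\cap I_{k-1}$. Also, $u+j\in I_1$ for every $u\in U$. Since the $Q_{uv}$ are scalars,
$$(Kx^v)_t=\sum_uQ_{uv}(KL)_{u+j}-(KL)_t.$$
Therefore
$$D_{t-j,j}=(Kx^{t-j})_t+\Big(\sum_uQ_{u,t-j}R_{u+j}-R_t\Big).$$

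Average this identity over $j$. For each $j$, the term in parentheses has norm at most $5e_K$ as a sequence in $t\in I_k$. The same holds for its average. By Jensen's inequality, the average of the first term, restricted to $\Omega$, has squared norm at most
$$\frac1{w-2m}\sum_v\|(Kx^v)_\Omega\|^2\le\gamma^2\kappa_{2s}(K)^2\|D\|^2_{I_{k-1}}.\qquad∎$$

### C. Proof of Lemma V.3

Put $\lambda=\log(T/\eta)$. Let $z_v\in\mathbb R^d$ be the stack of $\nu_{v-m},\dots,\nu_{v+w+m-1}$. For $A\in\{U,V\}$, let $Z_A$ be the matrix with columns $z_v$, $v\in A$. The assumption on $T$ gives $T/2\le|U|\le|V|\le2T$.

*1) Second moments.* Each entry of $Z_AZ_A'$ is a quadratic form in the inputs. Its matrix has $|A|$ ones, at most one in each row and column, and is zero elsewhere. By Theorem II.3, with probability at least $1-\eta/3$, every entry is within $C\sqrt{T\lambda}$ of its mean. Then $\|Z_AZ_A'-|A|I\|\le Cd\sqrt{T\lambda}\le|A|/2$, so
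$$Z_UZ_U'\succeq\tfrac T4I,\qquad Z_VZ_V'\preceq3T\,I.\tag{5}$$

*2) Fourth moments.* Regard $\xi_u=z_uz_u'-I$ as a vector in $\mathbb R^{d^2}$. The variance bound in Theorem II.3 gives $\mathbf E\xi_u\xi_u'\preceq CI$. Cut $U$ into consecutive groups of $w+2m$ indices, the last possibly shorter. Let $\Sigma_b$ be the sum of $\xi_u\xi_u'$ over group $b$. Groups of the same parity depend on disjoint sets of inputs.

The norm of $\Sigma_b$ equals that of the Gram matrix with entries
$$\langle\xi_u,\xi_{v}\rangle=\langle z_u,z_{v}\rangle^2-\|z_u\|^2-\|z_{v}\|^2+d.$$
By Theorem II.3, with probability at least $1-\eta/3$, we have $\|z_u\|^2\le C(d+\lambda)$ for all $u$ and $|\langle z_u,z_v\rangle|\le C(\sqrt{d\lambda}+\lambda)$ for all $u\ne v$. The diagonal Gram entries are then at most $Cd^2\lambda^2$, and the others are at most $Cd\lambda^2$ in absolute value. A group has at most $d$ members, so bounding row sums gives $\|\Sigma_b\|\le R:=Cd^2\lambda^2$.

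Apply Theorem II.4 to the matrices $\Sigma_b\mathbf 1\{\|\Sigma_b\|\le R\}$, separately for each parity. Since $T\ge CR\lambda$, we obtain $\|\sum_u\xi_u\xi_u'\|\le CT$, except with a further probability $\eta/3$. Equivalently,
$$\Big\|\sum_{u\in U}c_u(z_uz_u'-I)\Big\|_F\le C\sqrt T\,\|c\|\quad\text{for all }c.\tag{6}$$

*3) The matrix $Q^\circ$.* Put
$$\Gamma=Z_V'(Z_UZ_U')^{-1},\qquad Q^\circ=Z_U'\Gamma'.$$
By (5), $\|Q^\circ\|\le\sqrt{12}$ and $\|\Gamma\|^2\le48/T$. Row $u$ of $Q^\circ$ is $\Gamma z_u$. Take $B_u=\Gamma z_uz_u'\Gamma'$ and $\bar B=\Gamma\Gamma'$. Then $\bar B\preceq(48/T)I$, and (6) gives $\|\sum_uc_u(B_u-\bar B)\|_F\le C\|c\|/\sqrt T$. So (2) holds when $\alpha\le c\theta^4$.

Finally, $Z_UQ^\circ=Z_V$. For each $j$, the vector $(G\nu)_{v+j}$ is a linear function of $z_v$, and this function does not depend on $v$. Hence $Q^\circ[G\nu]=\mathcal WG\nu$. Applying (1) and Lemma V.1 to $L-G\nu$ completes the proof. ∎

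## VII. Proof of Theorem IV.2

### A. Polynomial time recovery

Take $\eta=1/T$. For large $T$, condition (3) holds and $I_J\supseteq[T/4,3T/4]$. Let $G$ be the truncation of $H$ to the lags $[-m,m]$, and let $K=K^{(m)}$. Since $\|I-K\|\le1$,
$$e_G\le\|(H-G)\nu\|_{I_0}+\|N\|_{I_0},\qquad e_K\le\|(I-K)H\nu\|_{I_0}+\|N\|_{I_0}.$$
In each bound, the first term has expected square $o(T)$. This follows from square summability of $H$ and from Lemma III.4. Also, $\mathbf E\|H\nu\|_{I_0}^2=O(T)$ and $J\to\infty$. Theorem IV.1 and Markov's inequality give the claim.

### B. Recovery for every $\kappa<1$

Keep the same $m,\ell,J,G,K$. Choose the ratio $w/m$ and the number $\theta$, depending only on $\kappa$, so that $\rho:=\gamma(\kappa+2\theta)<1$. Take $\alpha=c\theta^4$ and work on the event of Lemma V.3.

The estimator minimizes $\|\mathcal WX-Q[X]\|_{I_0}$, where $X=M-\hat S$, jointly over admissible $\hat S$ and $Q\in\mathcal Q$. It outputs $\hat L=X$. The minimum exists because $\mathcal Q$ is compact and the objective is at least $(1-\theta)\|\hat S\|-5\|M\|_{I_0}$. The pair $(S,Q^\circ)$ shows that the minimum is at most $5e_G$.

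Let $(\hat S,\hat Q)$ be a minimizer. Put $E=S-\hat S$, $D=\hat Q[L]-\mathcal WL$ and $\delta_k=\|E\|_{I_k}$. We have $\mathcal WX-\hat Q[X]=\mathcal WE-D-\hat Q[E]$. So Lemma V.1 gives, for $k\in[1,J]$,
$$\|\mathcal WE-D\|_{I_{k-1}}\le5e_G+\theta\delta_{k-1}.\tag{7}$$
Write $E=\operatorname{Av}(\mathcal WE-D)+\operatorname{Av}D$. Apply Lemma V.2 with $\Omega$ equal to the support of $E$ in $I_k$. Together with (7), this gives
$$\delta_k\le\rho\,\delta_{k-1}+10\gamma e_G+5e_K.$$
Since $\|D\|_{I_0}\le5\|L\|_{I_0}$, inequality (7) also gives $\delta_0\le10(\|L\|_{I_0}+e_G)$. Iterate, and conclude as in part A.

### C. Impossibility when $\kappa_{2s}(\Pi)=1$

Suppose an estimator is stable at level $\alpha$ with constant $C_0\ge1$. Put $\beta=1/(4C_0)$. Since $\kappa_{2s}(\Pi)=1$, unit sequences with $2s$-sparse support come arbitrarily close to the range of $\Pi$. So there are finitely supported $x$ and $g\ne0$, with $x$ of unit norm and $2s$-sparse support, such that $\|x-Hg\|\le\beta$.

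Translate $x$ and $g$ by the multiples of a large fixed period that is divisible by $\tau$. Let $(x_j,g_j)$, $j\in[1,B]$, be the translates for which $x_j$ is supported in $[T/4,3T/4]$. For a large enough period, the $g_j$ have disjoint supports and the $x_j$ occupy disjoint sets of blocks. The union of the supports of the $x_j$ is also $\alpha$-light for large $T$. The number $B$ grows linearly in $T$.

Define
$$c_j=\frac{2\langle\nu,g_j\rangle}{\|g\|^2},\qquad\tilde\nu=\nu-\sum_jc_jg_j,\qquad\tilde N=\sum_jc_j(Hg_j-x_j).$$
The $c_j$ are independent centered Gaussians of variance $a^2=4/\|g\|^2$. The sequence $\tilde\nu$ is obtained from $\nu$ by reflections, so it has the same law. Splitting the cells of each block into two halves, write $\sum_jc_jx_j=\tilde S-S$ with $S$ and $\tilde S$ admissible. Then
$$H\nu+S=(H\tilde\nu+\tilde N)+\tilde S.$$

Stability applies to both descriptions of this observation. So, with probability tending to one,
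$$\|\tilde S-S\|\le C_0\|\tilde N\|+2\epsilon_T\sqrt T.$$
The left side is $(1+o(1))a\sqrt B$ in probability. By independence, $\mathbf E\|\tilde N\|^2\le\beta^2a^2B$. With probability at least $3/4$, the right side is therefore at most $a\sqrt B/2+o(\sqrt T)$. This is a contradiction. ∎

## VIII. Proofs of Theorems IV.3 and IV.4

Both proofs use one lemma on random circular convolutions. Related uniform estimates appear in [29]. Here the logarithmic factors affect only the required number of rows, and the fraction $\rho$ of cells is a constant.

Let $g_{i,t}\in\mathbb R^q$, for $i\in[1,n]$ and $t\in\mathbb Z_{2p}$, be independent standard Gaussian vectors. For $v\in(\mathbb R^q)^{\mathbb Z_{2p}}$, put
$$y^v_{i,t}=\sum_{k\in\mathbb Z_{2p}}\langle g_{i,t-k},v_k\rangle.$$
Given $1$-Lipschitz functions $\phi_t:\mathbb R\to[0,\infty)$ and a standard Gaussian $\xi$, define
$$f_\sigma(y)=\Big(\frac1{2pn}\sum_{i,t}\mathbf E\,\phi_t(y_{i,t}+\sigma\xi)^2\Big)^{1/2}.$$

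**Lemma VIII.1.** For each $\epsilon\in(0,1)$ there are $C_\epsilon$ and $\rho>0$, depending only on $\epsilon$, with the following property. If $n\ge C_\epsilon(q+\log(2p/\eta))\log(2p)$, then each statement below holds with probability at least $1-\eta$.

1. For a fixed choice of the $\phi_t$, every unit vector $v$ satisfies $|f_0(y^v)-f_1(0)|\le\epsilon$.
2. For every $v$ and every set $\Omega$ of at most $2pn\rho$ cells, $\|y^v_\Omega\|\le\epsilon\sqrt{2pn}\,\|v\|$.

The proof is in Section IX.

### A. Proof of Theorem IV.3

*1) Conditioning.* Fix $\omega$ and a unit vector $u\in\mathbb C^q$. Then $\|H(\omega)u\|^2$ is a quadratic form in the entries of $H$. Its matrix has $n$ positive semidefinite diagonal blocks, each of trace $p$. By Theorem II.3, it is within $np/16$ of $np$, except with probability $2e^{-cn}$.

Take a union bound over $8p$ equally spaced frequencies and a $1/4$-net of the sphere of size at most $9^{2q}$. Passing from the net to the sphere costs a factor two, and so does Fact II.2. Thus, with probability at least $1-\eta/2$,
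$$\tfrac34np\,I\preceq H(\omega)^*H(\omega)\preceq\tfrac54np\,I\quad\text{for all }\omega.\tag{8}$$

*2) Denseness.* Append $p$ independent Gaussian taps to $H$, once with a plus sign and once with a minus sign. Each extension has the law of $g$, and their average is $H$ padded with zeros. Apply part 2 of Lemma VIII.1 to both, with $\epsilon=1/10$ and failure probability $\eta/4$. By the triangle inequality, its conclusion holds for circular convolution with the padded filter.

Let $\Omega$ be $2s$-sparse and let $v$ be a square summable input. Cut time into intervals of length $p$. On each interval, $Hv$ consists of $p$ frames of the circular convolution of the padded filter with a segment of $v$ of length $2p$. Each frame of $v$ belongs to two segments. Each interval contains at most $6sp/\tau$ cells of $\Omega$, which is at most $2pn\rho$ if $c\le\rho/3$. Summing over the intervals,
$$\|(Hv)_\Omega\|^2\le0.04\,np\,\|v\|^2.$$
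By (8), each $y$ in the range of $\Pi$ equals $Hv$ for some $v$ with $\frac34np\|v\|^2\le\|y\|^2$. Hence $\kappa_{2s}(\Pi)<1/4$.

*3) A reproducing filter.* Put
$$K=I-\Big(I-\frac{HH^*}{np}\Big)^J.$$
This filter has lags in $[-m,m]$. By (8),
$$\|K-\Pi\|\le4^{-J},\qquad\|I-K\|\le1,\qquad\|(I-K)H\|\le2\cdot4^{-J}\sqrt{np}.$$
In particular, $\kappa_{2s}(K)\le0.3$ for $J\ge3$.

The values of $H\nu$ on $I_0$ depend only on the inputs at times in $[2-p,T]$. By Theorem II.3, these inputs have norm at most $C\sqrt{qT}$ with probability at least $1-\eta$. Taking $G=H$, we have $e_G=\|N\|_{I_0}$ and
$$e_K\le C4^{-J}\sqrt{npqT}+\|N\|_{I_0},\qquad\|L\|_{I_0}\le C\sqrt{npqT}+\|N\|_{I_0}.$$
Theorem IV.1 completes the proof. ∎

### B. Proof of Theorem IV.4

*1) Filtered inputs are dense in time.* We claim that, with probability at least $1-\eta$,
$$\|(h\nu)_A\|\le0.1\,\|h\nu\|_{I_J}\tag{9}$$
for every $1\times q$ filter $h$ with lags in $[-2m,2m]$ and every $A\subseteq I_0$ with $|A|\le2\alpha T$.

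Put $p=4m+1$ and normalize $\sum_k\|h_k\|^2=1$. On an interval of length $p$, the values of $h\nu$ are $p$ fixed coordinates of the circular convolution of the zero padded $h$ with a segment of $2p$ inputs. Intervals whose starting times differ by nonzero multiples of $2p$ use disjoint segments. Such segments can therefore serve as the rows $g_i$ in Lemma VIII.1. We use the lemma three times, each with failure probability $\eta/3$. The assumption on $T$ supplies enough rows.

Cover $I_0$ by two such families, each of $\lceil T/(2p)\rceil$ intervals. If $2\alpha\le\rho$, part 2 with $\epsilon=1/80$ gives $\|(h\nu)_A\|\le\sqrt T/40$.

Since $|I_J|\ge T/2$, the interval $I_J$ contains one such family of $B=\lfloor T/(4p)\rfloor$ intervals. Use part 1 with $\epsilon=1/5$, taking $\phi_t=|\cdot|$ on the $p$ relevant coordinates and $\phi_t=0$ on the others. Then $f_1(0)=1/\sqrt2$, so $\|h\nu\|_{I_J}\ge\frac12\sqrt{2pB}\ge\sqrt T/4$. This proves (9).

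*2) Filters in $\mathcal K$ shrink slow errors.* Let $K\in\mathcal K$. By Fact II.2, $\|K\|\le4$, and every column of every $K(\omega)$ has squared norm at most $1/(600s)$. If $x$ is supported on at most $2s$ rows, Parseval's identity gives $\|Kx\|^2\le\|x\|^2/300$.

Suppose $E$ is supported on a union of two slow sets. Split $E$ into its blocks. At most three blocks contribute to any frame of $KE$, so
$$\|KE\|\le0.1\,\|E\|.\tag{10}$$

*3) Contraction.* Define $\delta_k$ and $E$ as in Section V, and put $D=\hat KL-L$ on $I_k$. Minimality of $\hat K$ and (10) give
$$\|X-\hat KX\|_{I_k}\le e_K+1.1\,\delta_{k-1},\qquad\|D\|_{I_k}\le e_K+2.2\,\delta_{k-1}.$$
On $I_k$, the sequence $D$ is within $5e_G$ of $(\hat K-I)G\nu$, and (9) applies to every row of the latter. Hence, for each $2\alpha$-light $\Omega\subseteq[1,n]\times I_k$,
$$\|D_\Omega\|\le0.1\,(\|D\|_{I_k}+5e_G)+5e_G.$$
Since $Y-L=D+\hat KE$, Lemma II.1 and (10) yield
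$$\delta_k\le0.52\,\delta_{k-1}+9\,e_G+0.17\,e_K.$$
Iterate from $\delta_0\le2\|L\|_{I_0}$. ∎

## IX. Proof of Lemma VIII.1

By Minkowski's inequality, $f_\sigma(y)$ is $1$-Lipschitz in $\sigma$ and $(2pn)^{-1/2}$-Lipschitz in $y$. Put $\epsilon_1=\epsilon/7$.

*1) A net.* The real Fourier decomposition writes $(\mathbb R^q)^{\mathbb Z_{2p}}$ as an orthogonal sum of $p+1$ spaces $\mathcal E_\omega$, one for each pair of frequencies $\pm\omega$. Each has dimension at most $2q$. Let $v_\omega$ be the components of $v$. The array $y^{v_\omega}$ depends only on the components of the $g_i$ in $\mathcal E_\omega$, and these are independent for different spaces. Parseval's identity also gives
$$\|y^v\|\le\sqrt{2p}\,\max_\omega\|v_\omega\|\,\|g\|.\tag{11}$$

In each $\mathcal E_\omega$, fix an $\epsilon_1$-net of the unit sphere with at most $(3/\epsilon_1)^{2q}$ points. Let $\mathcal N$ consist of the $v$ with $\|v\|\le1$ whose components have directions in these nets and lengths that are multiples of $\epsilon_1/\sqrt{2p}$. Rounding lengths down shows that every unit vector is within $2\epsilon_1$ of $\mathcal N$.

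*2) Levels.* Given $v\in\mathcal N$, order its components by decreasing length. For $j\ge0$, let $v^j$ be the sum of those with ranks in $[2^j,2^{j+1}-1]$, and let $a_j$ be the largest length among them. There are at most $1+\log_2(2p)$ levels. We have $a_0\le1$, and $2^ja_j^2\le2\|v^{j-1}\|^2$ for $j\ge1$. So $\sum_j2^ja_j^2\le3$, and by Cauchy–Schwarz,
$$\sum_j2^{j/2}a_j\le C\sqrt{\log(2p)}.\tag{12}$$

Put $\sigma_j=\|\sum_{k>j}v^k\|$ and
$$F_j=f_{\sigma_j}\big(y^{v^0+\dots+v^j}\big).$$
This sequence starts at $F_{-1}=f_{\|v\|}(0)$ and ends at $f_0(y^v)$.

Condition on the components of $g$ used by the levels below $j$. Each entry of $y^{v^j}$ is still a centered Gaussian of variance $\|v^j\|^2=\sigma_{j-1}^2-\sigma_j^2$. Since $f_\sigma^2$ is a sum over single entries, the conditional expectation of $F_j^2$ is exactly $F_{j-1}^2$. By (11), $F_j$ is $(a_j/\sqrt n)$-Lipschitz in the remaining components. Theorem II.5 gives
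$$\mathbf P\Big(|F_j-F_{j-1}|>\frac{(1+u)a_j}{\sqrt n}\Big)\le2e^{-u^2/2}.\tag{13}$$

*3) Union bound.* The event in (13) depends on $v$ only through $v^0,\dots,v^j$ and the number $\sigma_j$. These levels have fewer than $2^{j+1}$ components, each specified by a frequency, a direction and a length. Also, $\sigma_j^2$ is a multiple of $\epsilon_1^2/(2p)$ in $[0,1]$. So there are at most
$$\exp\big(C'_\epsilon2^j(q+\log(2p))\big)$$
distinct events at level $j$.

Use (13) with $u^2=C''_\epsilon2^j(q+\log(2p/\eta))$, and sum over the levels using (12). With probability at least $1-\eta/2$, every $v\in\mathcal N$ satisfies
$$|f_0(y^v)-f_{\|v\|}(0)|\le C'''_\epsilon\sqrt{\frac{(q+\log(2p/\eta))\log(2p)}n}\le\epsilon_1.\tag{14}$$

*4) Conclusion.* Apply (14) a second time with $\phi_t=|\cdot|$. It shows that the linear map $v\mapsto y^v/\sqrt{2pn}$ has norm at most $(1+\epsilon_1)/(1-2\epsilon_1)\le2$. Replacing a unit vector by a nearest point of $\mathcal N$ therefore changes $f_0(y^v)$ by at most $4\epsilon_1$, and $f_{\|v\|}(0)$ by at most $2\epsilon_1$. This proves part 1.

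For part 2, take $\phi_t(x)=(|x|-\lambda)_+$, for which $f_1(0)\le e^{-\lambda^2/4}$. Apply part 1 with $\epsilon/3$. For unit $v$ and $|\Omega|\le2pn\rho$,
$$\frac{\|y^v_\Omega\|}{\sqrt{2pn}}\le\lambda\sqrt\rho+f_0(y^v)\le\lambda\sqrt\rho+e^{-\lambda^2/4}+\frac\epsilon3.$$
Choose $\lambda$ large and then $\rho$ small. ∎

## Appendix

### A. Proof of Lemma II.1

Let $\Omega_1\in\mathcal F$ contain the support of $S$, and let $\Omega_2$ be the set chosen by the projection. Put $a=\|x_{\Omega_2}\|$ and $b=\|x_{\Omega_1\setminus\Omega_2}\|$. By maximality of $\Omega_2$,
$$\|(S+x)_{\Omega_1\setminus\Omega_2}\|\le\|(S+x)_{\Omega_2\setminus\Omega_1}\|\le a.$$
So $\|S_{\Omega_1\setminus\Omega_2}\|\le a+b$. The squared error is therefore at most
$$a^2+(a+b)^2\le\tfrac{3+\sqrt5}2(a^2+b^2)\le1.62^2\,\|x_{\Omega_1\cup\Omega_2}\|^2.\qquad∎$$

### B. Proof of Lemma III.4

Let $R_u$ denote restriction to the times $[u,u+m]$. Counting the intervals that contain two given times shows that
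$$K^{(m)}=\frac1{m+1}\sum_{u\in\mathbb Z}R_u\Pi R_u.$$
Hence $0\preceq K^{(m)}\preceq I$. By duality, $\kappa_s(K)$ is the supremum of $\|K^*x\|$ over unit $x$ with $s$-sparse support. For such $x$,
$$\|K^{(m)}x\|^2\le\langle x,K^{(m)}x\rangle=\frac1{m+1}\sum_u\|\Pi R_ux\|^2\le\kappa_s(\Pi)^2.$$
Finally, since $\Pi H=H$,
$$\mathbf E\|(H\nu-K^{(m)}H\nu)_t\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|(\Pi(\omega)-K^{(m)}(\omega))H(\omega)\|_F^2\,d\omega.$$
The Fejér means $K^{(m)}(\omega)$ converge to $\Pi(\omega)$ almost everywhere, by the Fejér–Lebesgue theorem. Dominated convergence completes the proof. ∎
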